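# Exact and Approximate Potentials for Congestion Games with Random Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate potentials for weighted congestion games are typically built around the integral of the cost function, and their error is controlled by restricting the costs. We ask whether it can be controlled through the weights instead. In our model, a player's weight is her mean weight times an independent copy of a positive noise $Z$ of mean one. Strategies are chosen before the weights are realized, and players minimize their expected per-unit cost.

If $Z$ is exponential, the expected integral has no error at all: pure Nash equilibria exist for all mean weights and all cost functions with finite expectations. No other noise guarantees this. More generally, we characterize the families of weight distributions that guarantee pure equilibria.

We also characterize the noises that guarantee constant-factor approximate equilibria under all nondecreasing costs, and under all nonincreasing costs. If $Z$ has a nondecreasing hazard rate, rising from $h_0$ to $h_\infty$, the best possible factors are exactly $h_\infty$ and $1/h_0$, respectively.

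## 1 Introduction

In a weighted congestion game, each player selects a set of resources, and the cost of a resource depends on the total weight of its users. When all weights are equal, Rosenthal's potential [Ros73] provides a pure Nash equilibrium for any cost functions. When they differ, equilibria may fail to exist. Under general nondecreasing costs, even constant-factor approximate equilibria may fail to exist [CGG+23].

Positive results therefore rest on assumptions about the costs. Giannakopoulos and Poças [GP23] identified what these assumptions are needed for. The main term of their unifying potential is $\int_0^x c(t)\,dt$. A player of weight $w$ who joins a load $x$ raises this term by $w$ times the *average* of $c$ over $[x,x+w]$, whereas she pays the value of $c$ at the *endpoint* $x+w$. Their approximation factor bounds the mismatch between the two.

This mismatch depends on the weight as much as on the cost function. Demands in networks fluctuate, and once $w$ is random, both the average and the endpoint become probability distributions, which may be close or even equal. This leads to the question of this paper:

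> *For which random weights is the integral potential exact, or approximate, for all cost functions at once? And is the factor it gives the best possible?*

### 1.1 Related Work

For deterministic weights, Harks and Klimm [HK12] showed that a class of continuous costs guarantees equilibria only if it consists of affine functions, or of exponential functions with a common rate. Approximate equilibria are known for polynomial costs [HKS14, CGGS19, CF19], concave costs [HKS14, GP23] and fair cost sharing [CR09, GP23]. The integral potential was recently also applied to games with many players and a fixed set of resources [SSZ26]. For arbitrary nondecreasing costs and $n$ players, Christodoulou et al. [CGG+23] proved that $n$-approximate equilibria exist, and that the factor cannot be reduced below $\Omega(n/\ln n)$. Exact equilibria can also be restored by changing the sharing rule to a weighted Shapley value [KR15, GMW14].

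Random demands have been studied in *Bernoulli* congestion games, where players of unit weight participate independently [AFL13, CSSS19, CSSS23]. With risk-neutral players these are potential games, but all active players have the same weight. Gairing et al. [GMT08] consider privately known weights.

The closest precursor of our exact result is due to Caragiannis et al. [CFGS15]. For polynomial costs, they replace the $k$th power of the load by an artificial latency $\Psi_k$, equal to $k!$ times the complete homogeneous symmetric polynomial of degree $k$ in the weights. They prove that the resulting games have a potential. Expanding the power shows that $\Psi_k$ is the $k$th moment of a sum of independent exponential weights. Their theorem is thus the polynomial case of our existence result for exponential noise.

### 1.2 Our Results and Techniques

Let $\alpha^\uparrow(Z)$ be the best approximation factor guaranteed in all games with noise $Z$ and nondecreasing costs. Let $\alpha^\downarrow(Z)$ be its counterpart for nonincreasing costs. Neither depends on the number of players or on their mean weights. We prove the following.

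- A family of weight distributions guarantees exact equilibria if and only if, of any two members, one is a geometric sum of copies of the other (Theorem 3). The only noise that guarantees them is the exponential one (Corollary 1).
- $\alpha^\uparrow(Z)$ is finite if and only if the mean residual life of $Z$ is bounded away from $0$ and $\infty$ (Theorem 4).
- $\alpha^\downarrow(Z)$ is finite if and only if $\Pr[Z\le u]=\Theta(u)$ as $u\to0$ (Theorem 5).
- For nondecreasing hazard rates, which include all log-concave densities, we find both factors exactly, as well as the factor for mixtures of the two kinds of costs. We do the same for nonincreasing hazard rates, under a tail condition (Theorem 6).

| Noise $Z$ | $\alpha^\uparrow(Z)$ | $\alpha^\downarrow(Z)$ |
|---|---|---|
| Constant (the classical model) | $\infty$ | $\infty$ |
| Exponential | $1$ | $1$ |
| Gamma with variance $1/k$, $k\neq1$ | $\max\{k,1/k\}$ | $\infty$ |
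| $1-\tau+\tau\cdot\mathrm{Exp}(1)$, $0<\tau<1$ | $1/\tau$ | $\infty$ |
| Uniform on $(0,2)$ | $\infty$ | $2$ |
| Half-logistic, $\Pr[Z>u]=2/(1+4^u)$ | $\ln 4$ | $1/\ln 2$ |

*Table 1: Exact thresholds for some noises. The finite ones are attained.*

The upper bounds combine the potential method of [GP23] with the stationary-excess distribution of renewal theory (see [BP75]). Most of the work lies in the lower bounds, which exclude equilibria altogether and so apply to every proof method. We arrange players in deep trees in which each level amplifies an incentive, and then close the trees into a loop. Playing heavy players against many light ones, and using layers of weights, goes back to [CGG+23, CR09]. To reach the exact constant, we additionally force the light players to move in a prescribed order.

We do not improve the bounds for deterministic weights. For general noise, our upper and lower bounds need not coincide.

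## 2 Model and Notation

A game has finite sets $N$ of players and $E$ of resources. Player $i$ has a strategy set $S_i\subseteq2^E$ and a random weight $X_i>0$. The weights are independent. For $I\subseteq N$ we write $X_I=\sum_{i\in I}X_i$ and $I+i=I\cup\{i\}$.

Each resource has a Borel cost function $c_e:\mathbb R_+\to\mathbb R_+$. We always assume that
$$\bar c_e(I)=\mathbb E\,c_e(X_I)$$
is finite for all nonempty $I$. If $N_e(\mathbf s)$ is the set of users of $e$ in the profile $\mathbf s$, then player $i$ pays
$$C_i(\mathbf s)=\sum_{e\in s_i}\bar c_e(N_e(\mathbf s)).$$
This is the expectation of the per-unit cost used in [GP23]. Multiplying costs by the *realized* weight would give a different model, which we do not treat.

A profile is an *$\alpha$-equilibrium* if $C_i(\mathbf s)\le\alpha\, C_i(s_i',\mathbf s_{-i})$ for all $i$ and $s_i'\in S_i$. For $\alpha=1$ it is an *exact* equilibrium.

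A *noise* is a random variable $Z>0$ with $\mathbb EZ=1$. A game *has noise $Z$* if $X_i=w_iZ_i$, where the $Z_i$ are independent copies of $Z$ and the *mean weights* $w_i>0$ are arbitrary. We put $w_I=\sum_{i\in I}w_i$. The threshold $\alpha^\uparrow(Z)$ is the infimum of all $\alpha\ge1$ such that every game with noise $Z$ and nondecreasing costs has an $\alpha$-equilibrium. We define $\alpha^\downarrow(Z)$ in the same way for nonincreasing costs.

### 2.1 Parameters of the Noise

Let $F$ be the distribution function of $Z$, and let $\bar F=1-F$. Since $\mathbb EZ=1$, the function $\bar F$ is the density of a random variable $Z^*$, the *stationary excess* of $Z$. We compare the two distributions through
$$m(u)=\frac{\Pr[Z^*>u]}{\Pr[Z>u]}=\mathbb E[Z-u\mid Z>u]
\qquad\text{and}\qquad
q(u)=\frac{\Pr[Z^*\le u]}{\Pr[Z\le u]}.$$
The *mean residual life* $m$ is defined for $u\ge0$ with $\bar F(u)>0$, and is right-continuous. The ratio $q$ is defined for $u>0$, and is infinite if $F(u)=0$. Let $m_-,m_+$ and $q_-,q_+$ be their infima and suprema. Since $m(0)=1$ and $q(u)\to1$ as $u\to\infty$, we have $m_-\le1\le m_+$ and $q_-\le1\le q_+$. If $Z$ has a density $f$, its *hazard rate* is $h=f/\bar F$.

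**Definition 1 (Steep Noise).** A noise is *steep* if for every $Q$ there is a $u$ with $\Pr[Z_1+Z_2>u]>Q\Pr[Z>u]$.

Sufficient conditions for steepness are given in Lemma 3 in the Appendix.

## 3 The Main Tools

### 3.1 Existence

**Definition 2 (Good Cost Functions).** For $0<\alpha_1\le\alpha_2<\infty$, a function $c$ is *$(\alpha_1,\alpha_2)$-good* for $Z$ if, for all $x\ge0$ and $w>0$,
$$\alpha_1\,\mathbb E\,c(x+wZ)\le\mathbb E\,c(x+wZ^*)\le\alpha_2\,\mathbb E\,c(x+wZ).$$

For $Z\equiv1$, the variable $Z^*$ is uniform on $[0,1]$. The definition then becomes the first goodness condition of [GP23], with their parameter $\xi$ set to zero.

**Theorem 1.** *Suppose that every cost function of a game with noise $Z$ is a finite sum of good functions, each with $\alpha_2/\alpha_1\le\alpha$. Then the game has an $\alpha$-equilibrium.*

*Proof.* By splitting resources into copies that are always used together, we may assume that each $c_e$ is $(\alpha_{1,e},\alpha_{2,e})$-good. Define
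$$\phi_e(I)=\mathbb E\int_0^{X_I}c_e(t)\,dt,\qquad \Phi(\mathbf s)=\sum_{e\in E}\frac{\phi_e(N_e(\mathbf s))}{\alpha_{1,e}}.\tag{1}$$
By Tonelli's theorem,
$$\mathbb E\int_x^{x+wZ}c(t)\,dt=w\int_0^\infty c(x+wy)\bar F(y)\,dy=w\,\mathbb E\,c(x+wZ^*).$$
Apply this conditionally on $X_I=x$. By induction on $|I|$, every $\phi_e(I)$ is finite, and for $i\notin I$,
$$w_i\,\bar c_e(I+i)\le\frac{\phi_e(I+i)-\phi_e(I)}{\alpha_{1,e}}\le\alpha\, w_i\,\bar c_e(I+i).$$
Removing $i$ from the resources of $s_i$ and then adding her to those of $s_i'$ gives
$$\Phi(s_i',\mathbf s_{-i})-\Phi(\mathbf s)\le w_i\big[\alpha\, C_i(s_i',\mathbf s_{-i})-C_i(\mathbf s)\big].$$
So every minimizer of $\Phi$ is an $\alpha$-equilibrium. ∎

**Lemma 1.** *Every nondecreasing cost function is $(m_-,m_+)$-good, and every nonincreasing one is $(q_-,q_+)$-good, provided that the respective parameters are positive and finite.*

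*Proof.* If $c$ is nondecreasing, each set $J_t=\{y\ge0:c(x+wy)>t\}$ is an upper half-line or empty. The inequalities
$$m_-\Pr[Z\in J]\le\Pr[Z^*\in J]\le m_+\Pr[Z\in J]$$
hold for open half-lines by definition, and for closed ones by taking limits. Integrating over $t\ge0$ proves the claim. If $c$ is nonincreasing, the sets $J_t$ are initial intervals, and the same argument applies with $q$. ∎

### 3.2 Nonexistence

In our counterexamples every player has two strategies, called *side* $0$ and *side* $1$. We specify a strategy by listing the resources used on that side.

A *link* consists of disjoint sets of *senders* and *receivers*, a monotone function $c$, and two resources $e_0,e_1$ with costs $a_0c$ and $a_1c$. For $\sigma\in\{0,1\}$:

- a receiver on side $1-\sigma$ uses $e_\sigma$;
- a sender on side $\sigma$ uses $e_\sigma$ if $c$ is nondecreasing, and $e_{1-\sigma}$ if $c$ is nonincreasing.

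In the nonincreasing case we always take $a_0=a_1$. In both cases, senders on side $\sigma$ push the receivers toward side $\sigma$. We need two kinds of links.

**Lemma 2 (Wires).** *For every $\varepsilon>0$ there is an $M\ge1$ with the following property. Let the senders $A$ and the receivers $B$ satisfy $w_A\ge Mw_B$. Then, for either direction of monotonicity, there is a function $c$ such that on the link:*

1. *a sender on side $\sigma$ pays at most $a_\sigma$;*
2. *if all senders are on side $\sigma$, a receiver pays at least $a_\sigma/2$ on side $1-\sigma$, and at most $\varepsilon a_{1-\sigma}$ on side $\sigma$.*

*Proof.* For the nondecreasing case, take $c(x)=x/(w_A+w_B)$ and $M\ge1/\varepsilon$.

For the nonincreasing case, take $c(x)=e^{-x/(2w_B)}\le1$. By Jensen's inequality, a resource used only by receivers has expected $c$-value at least $e^{-1/2}>1/2$. By convexity, a resource used by all senders has expected $c$-value at most $\mathbb Ee^{-w_AZ/(2w_B)}\le\mathbb Ee^{-MZ/2}$. This tends to $0$ as $M\to\infty$, because $Z>0$. ∎

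The second kind of link joins a *parent* of mean weight $w$ to $K$ *children* of mean weight $\delta w$, where $\delta\le1/2$. Its function has the form $x\mapsto c(x/w)$, so that expected costs do not depend on $w$. The *rank* of the $k$th child is $k$ for side $1$, and $K+1-k$ for side $0$.

**Definition 3 (Stages).** Let $t_1,\dots,t_K>0$ and $\ell\ge0$. Below, $r$ denotes the rank of a child for side $\sigma$, and the conditions must hold for both values of $\sigma$.

In a *rising stage*, the children send and the parent receives, and:

- a child on side $\sigma$ pays at most $t_ra_\sigma$;
- if all children are on side $\sigma$, the parent pays at least $a_\sigma$ on side $1-\sigma$, and at most $\ell a_{1-\sigma}$ on side $\sigma$.

Its *gain* is $1/(\delta\sum_rt_r)$.

In a *falling stage*, the parent sends and the children receive, and:

- the parent on side $\sigma$ pays at most $a_\sigma$;
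- if the parent is on side $\sigma$, a child pays at least $t_ra_\sigma$ on side $1-\sigma$, and at most $\ell t_ra_{1-\sigma}$ on side $\sigma$.

Its *gain* is $\delta\sum_rt_r$.

Every stage is either plain or ordered. In a *plain* stage, all $t_r$ are equal, and the conditions on a child hold wherever her siblings are. In an *ordered* stage, $c$ is nondecreasing, and the conditions on a child are required only when her siblings of lower rank are on side $\sigma$ and those of higher rank are on side $1-\sigma$.

The *spread* of a stage is $\Gamma=\max_rt_r/\min_rt_r$.

**Theorem 2.** *Fix a noise $Z$, a direction of monotonicity, and $\kappa>1$. Suppose that, for all $L\in\mathbb N$ and $\varepsilon>0$, there is a stage of that monotonicity with gain at least $\kappa$ and $\ell\,\Gamma^L\le\varepsilon$. If ordered stages are used, suppose also that $Z$ is steep. Then, for every $\alpha\in[1,\kappa)$, some game with noise $Z$ and costs of that monotonicity has no $\alpha$-equilibrium.*

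The idea is that passing an incentive through a player loses a factor slightly above $\alpha$, while a stage gains $\kappa$. After enough stages, the surplus pays for the wires that close the loop.

*Proof.* Fix $\lambda\in(\alpha,\kappa)$ and $\varepsilon>0$ such that
$$1/\lambda+3\varepsilon<1/\alpha\qquad\text{and}\qquad4\varepsilon\alpha<1.$$
Take $M$ from Lemma 2. Choose $L$ with $2^L\ge M^2$ and $(\kappa/\lambda)^L\ge8\lambda M^2/\varepsilon$. Then take a stage as in the hypothesis.

**The trees.** The players are a *master* and the nodes of $R$ identical complete $K$-ary trees of depth $L$, with $R$ specified below. Nodes at depth $j$ have mean weight $\delta^j$.

Put $a_{v,0}=a_{v,1}=1$ at each root $v$. If $v'$ is a child of $v$ with rank $r$ for side $\sigma$, put
$$a_{v',\sigma}=\lambda t_r\,a_{v,\sigma}\quad\text{(rising stage)},\qquad a_{v',\sigma}=\frac{t_r}{\lambda}\,a_{v,\sigma}\quad\text{(falling stage)}.$$
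Join each internal node $v$ to her children by a copy of the stage, with coefficients $a_{v,0},a_{v,1}$. We have
$$a_{v,1-\sigma}\le\Gamma^La_{v,\sigma}\tag{2}$$
for all $v$. In particular, the two coefficients are equal if the stage is plain.

Let $\Sigma$ be the sum of $a_{v,\sigma}$ over the leaves of one tree. It equals $(\lambda\sum_rt_r)^L$ in the rising case and $(\sum_rt_r/\lambda)^L$ in the falling case, so it does not depend on $\sigma$.

**The wires.** On wires where the master is the *receiver*, we swap the names of her two sides. These wires thus push her *away* from the side of the senders.

*Rising case.* The master has mean weight $1/M$, and $R=\lfloor\delta^{-L}/M^2\rfloor\ge\delta^{-L}/(2M^2)$.

- For each leaf position $v$, a wire runs from the master to the $R$ copies of $v$, with both coefficients equal to $2(a_{v,0}+a_{v,1})$.
- A wire runs from each root to the master, with both coefficients equal to $1/\lambda$.

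Here
$$\Sigma\le(\lambda/\kappa)^L\delta^{-L}\le\varepsilon R/(4\lambda).\tag{3}$$

*Falling case.* The master has mean weight $M$, and $R=\lceil M^2\delta^{-L}\rceil\le2M^2\delta^{-L}$.

- A wire runs from the master to each root, with both coefficients equal to $2\lambda$.
- For each leaf position $v$, a wire runs from the $R$ copies of $v$ to the master, with coefficients $a_{v,0},a_{v,1}$.

Here
$$\Sigma\ge(\kappa/\lambda)^L\delta^{-L}\ge4\lambda R/\varepsilon.\tag{4}$$

In both cases the weight condition of Lemma 2 holds on every wire. Each tree player receives on exactly one link and sends on exactly one link.

**The guards.** These are added only if the stage is ordered. Let $T$ bound the total cost of any player on links, in any profile. Put $D_0=0$ and $D_k=\alpha(T+D_{k-1})+1$.

In every family of siblings, and for each $1\le k<K$, add a *guard*. This is a resource used by child $k$ on side $0$ and by child $k+1$ on side $1$. By steepness, it can be given a nondecreasing step function whose expected cost is exactly $D_k$ for two users and at most $\varepsilon\min_{v,\sigma}a_{v,\sigma}$ for one.

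In an $\alpha$-equilibrium no guard has two users. Otherwise child $k$ would pay at least $D_k$ on side $0$, against at most $T+D_{k-1}$ on side $1$. Hence, for each $\sigma$, the siblings on side $\sigma$ form an initial segment in the order of their ranks for $\sigma$.

**All tree players follow the master.** Consider an $\alpha$-equilibrium with the master on side $\sigma$. We show that all tree players are on side $\sigma$. The proof is by induction on the levels, starting from the leaves in the rising case and from the roots in the falling case.

Suppose that the current level contains a player $v$ on side $1-\sigma$. If she is not a root, choose her with the lowest rank among her siblings on that side. Then the conditions of Definition 3 apply to her. By induction, all senders of the link on which she receives are on side $\sigma$. She therefore pays at least $P$, where
$$P=\begin{cases}a_{v,\sigma}&\text{for an internal node in the rising case,}\\ a_{v,0}+a_{v,1}&\text{for a leaf in the rising case,}\\ \lambda a_{v,\sigma}&\text{in the falling case.}\end{cases}$$
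After moving to side $\sigma$, she would pay:

- at most $P/\lambda$ on the link on which she sends, by the choice of the coefficients;
- at most $2\varepsilon P$ on the link on which she receives, by Lemma 2 for a wire, and by (2) and $\ell\,\Gamma^L\le\varepsilon$ for a stage;
- at most $\varepsilon P$ on guards, since she uses at most one and is alone on it.

The total is less than $P/\alpha$, a contradiction.

**The master deviates.** Now all players are on side $\sigma$. In the rising case, the master pays at least $R/(2\lambda)$. After switching she would pay at most $\varepsilon R/\lambda+4\Sigma\le2\varepsilon R/\lambda$, by (3).

In the falling case, she pays at least $\Sigma/2$. After switching she would pay at most $\varepsilon\Sigma+2\lambda R\le2\varepsilon\Sigma$, by (4).

Either way she improves by a factor of at least $1/(4\varepsilon)>\alpha$. So no $\alpha$-equilibrium exists. ∎

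## 4 Applications

### 4.1 Exact Equilibria

If $Z$ is exponential, then $Z^*$ has the same distribution as $Z$. Every cost function is then $(1,1)$-good, and Theorem 1 gives an exact equilibrium. We now determine all weight distributions with this property, without assuming a common noise or finite means.

For a distribution $\mu$ on $(0,\infty)$ and $t>0$, write
$$\Lambda_\mu(t)=\int e^{-tx}\,d\mu(x),\qquad\psi_\mu=\frac1{\Lambda_\mu}-1>0.$$
A *geometric sum* of $\mu$ is the distribution of a sum of $G$ independent samples from $\mu$. Here $G$ is independent of the samples, and geometric on $\{1,2,\dots\}$ with some parameter $p\in(0,1]$.

**Theorem 3.** *For a set $\mathcal D$ of distributions on $(0,\infty)$, the following are equivalent.*

1. *Every game whose weight distributions lie in $\mathcal D$ has an exact equilibrium.*
2. *Every such game with two players and bounded, nondecreasing, concave costs has an exact equilibrium.*
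3. *The functions $\psi_\mu$, $\mu\in\mathcal D$, are positive multiples of one another.*
4. *Of any two distributions in $\mathcal D$, one is a geometric sum of the other.*

*Proof.* A geometric sum of $\mu$ has Laplace transform $p\Lambda_\mu/(1-(1-p)\Lambda_\mu)$, so its $\psi$-function is $\psi_\mu/p$. By uniqueness of Laplace transforms, statements 3 and 4 are equivalent. Statement 1 trivially implies statement 2.

*3 implies 1.* Let player $i$ have distribution $\mu_i$, with $1/\Lambda_i=1+\gamma_i\psi$ and $\gamma_i>0$. The function
$$\gamma_i\Lambda_i+\gamma_j\Lambda_i\Lambda_j=\Lambda_i\Lambda_j\,(\gamma_i+\gamma_j+\gamma_i\gamma_j\psi)$$
is symmetric in $i$ and $j$. Hence so is the measure $\gamma_i\mu_i+\gamma_j(\mu_i*\mu_j)$. Convolving it with the distribution of $X_I$ and integrating $c_e$, we get, for distinct $i,j\notin I$,
$$\gamma_i\bar c_e(I+i)+\gamma_j\bar c_e(I+i+j)=\gamma_j\bar c_e(I+j)+\gamma_i\bar c_e(I+i+j).$$
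As in Rosenthal's argument, the sum
$$\phi_e(\{i_1,\dots,i_k\})=\sum_{l=1}^k\gamma_{i_l}\,\bar c_e(\{i_1,\dots,i_l\})$$
is therefore independent of the order of the players. A deviation of player $i$ changes $\sum_e\phi_e(N_e(\mathbf s))$ by exactly $\gamma_i$ times the change in her cost. So a minimizer of this sum is an exact equilibrium.

*2 implies 3.* We use a four-resource construction in the style of [HK12]. Take two players for whom $\psi_2/\psi_1$ is not constant. On a resource of cost $c_t(x)=1-e^{-tx}$, the presence of the other player raises their expected costs by
$$\Delta_1(t)=\Lambda_1(t)\Lambda_2(t)\psi_2(t)\qquad\text{and}\qquad\Delta_2(t)=\Lambda_1(t)\Lambda_2(t)\psi_1(t),$$
respectively. Since $\Delta_1/\Delta_2$ is not constant, there are $t,t',a>0$ with
$$\Delta_1(t)>a\Delta_1(t')\qquad\text{and}\qquad\Delta_2(t)<a\Delta_2(t').$$
Give resources $e_0,e_1$ the cost $c_t$, and resources $f_0,f_1$ the cost $ac_{t'}$. On side $\sigma$, player 1 uses $\{e_\sigma,f_\sigma\}$ and player 2 uses $\{e_\sigma,f_{1-\sigma}\}$. If their sides agree, player 1 gains by switching. Otherwise player 2 does. ∎

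Rosenthal's theorem is the case where $\mathcal D$ consists of one point mass. The condition also holds for the family of all geometric distributions on $\{1,2,\dots\}$, and for the family of all exponential distributions.

**Corollary 1.** *If $Z$ is exponential, every game with noise $Z$ has an exact equilibrium. For any other noise and any two distinct mean weights, some two-player game with these mean weights has none.*

*Proof.* The first claim was shown above. For the second, let $\rho<1$ be the ratio of the two mean weights, and let $\psi$ belong to $Z$. If all two-player games with these mean weights have equilibria, then the last part of the proof of Theorem 3 gives $\psi(\rho t)=\gamma\psi(t)$ for a constant $\gamma$.

Since $\mathbb EZ=1$, we have $\psi(t)/t\to1$ as $t\to0$, so $\gamma=\rho$. Then $\psi(t)/t=\psi(\rho^nt)/(\rho^nt)$ for all $n$, and the right side tends to $1$. Thus $\mathbb Ee^{-tZ}=1/(1+t)$, and $Z$ is exponential. ∎

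### 4.2 Nondecreasing Costs

In this subsection and the next, $Z_0,Z_1,\dots$ are independent copies of $Z$, and $Y_k=Z_1+\dots+Z_k$.

**Theorem 4.** *Every noise satisfies*
$$\frac{m_+}{4}\le\alpha^\uparrow(Z)\le\frac{m_+}{m_-},$$
*and every steep noise satisfies*
$$\alpha^\uparrow(Z)\ge\max\Big\{m_+,\frac1{m_-}\Big\}.$$
*Moreover, $\alpha^\uparrow(Z)$ is finite if and only if $m_->0$ and $m_+<\infty$.*

*Proof.* The upper bound follows from Theorem 1 and Lemma 1.

For the lower bounds, fix $u>0$ that is not an atom of $Z$ and satisfies $\bar F(u)>0$. By right-continuity, such points suffice to compute $m_-$ and $m_+$. For $U>0$ and a large integer $K$, let $\delta=U/K$ and
$$p=\Pr[Z_0+\delta Y_K>u+U],\qquad c(x)=\frac{\mathbf 1[x>u+U]}{p},\qquad g(k)=\mathbb E\,c(Z_0+\delta Y_k).$$
Thus $g(k)$ is the expected $c$-value of a resource used by the parent and $k$ children. It is nondecreasing in $k$, with $g(K)=1$ and $g(0)=\bar F(u+U)/p$.

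Let $K\to\infty$. By the law of large numbers, $\delta Y_{\lceil y/\delta\rceil}\to y$ almost surely for each $y\in(0,U]$. Together with dominated convergence, this gives
$$p\to\bar F(u),\qquad\delta\sum_{k=1}^Kg(k)\to\frac{1}{\bar F(u)}\int_u^{u+U}\bar F(y)\,dy,\qquad\mathbb E\,c(\delta Y_K)\to0.\tag{5}$$
We build three stages from this function.

*A plain falling stage.* Take $U$ with $\bar F(u+U)>0$, and put $t_r=g(0)$. The parent pays at most $g(K)a_\sigma=a_\sigma$. A child pays at least $g(0)a_\sigma$ on the parent's resource, and at most $\mathbb Ec(\delta Y_K)\,a_{1-\sigma}$ on the other one. So we may take $\ell=\mathbb Ec(\delta Y_K)/g(0)$, which tends to $0$. The spread is $1$, and the gain tends to $U\bar F(u+U)/\bar F(u)$.

Let $\kappa^*$ be the supremum of this last quantity over $u$ and $U$. By Theorem 2, $\alpha^\uparrow(Z)\ge\kappa^*$. If $\kappa^*$ is finite, then $\bar F(y+2\kappa^*)\le\bar F(y)/2$ for all $y\ge0$, by right-continuity. Summing a geometric series gives $m_+\le4\kappa^*$. Hence $\alpha^\uparrow(Z)\ge m_+/4$.

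*An ordered falling stage.* Again take $U$ with $\bar F(u+U)>0$. Before the child of rank $r$ moves, her resource carries the parent and $K+1-r$ children. So we may put $t_r=g(K+1-r)$ and keep the same $\ell$.

The spread is at most $1/\bar F(u+U)$ for every $K$, so $\ell\,\Gamma^L\to0$ for every fixed $L$. By (5), a suitable choice of $U$ brings the gain arbitrarily close to $m(u)$. For steep $Z$, Theorem 2 gives $\alpha^\uparrow(Z)\ge m_+$.

*An ordered rising stage.* We may assume $m_+<\infty$, since otherwise the threshold is infinite. The function $H(y)=\int_y^\infty\bar F$ then satisfies $H'\le-H/m_+$ almost everywhere. Therefore
$$\bar F(y+1)\le H(y)\le e^{-y/m_+}.\tag{6}$$
After the child of rank $r$ moves, her resource carries $r$ children and possibly the parent. So we may put $t_r=g(r)+U^{-2}$ and $\ell=g(0)$. The spread is at most $U^2+1$. For large $K$, (5) gives
$$\delta\sum_rt_r\le m(u)+\frac2U,\qquad\ell\,\Gamma^L\le\frac{2\bar F(u+U)}{\bar F(u)}\,(U^2+1)^L.$$
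By (6), the last expression tends to $0$ as $U\to\infty$, for every fixed $L$. So the hypothesis of Theorem 2 holds for every $\kappa<1/m(u)$. For steep $Z$, this gives $\alpha^\uparrow(Z)\ge1/m_-$.

The last claim of the theorem follows because $m_-=0$ implies steepness, by Lemma 3. ∎

### 4.3 Nonincreasing Costs

**Theorem 5.** *Every noise satisfies*
$$\max\Big\{\sup_{u>0}\frac{F(u)}u,\ \limsup_{u\to0}\frac u{F(u)}\Big\}\le\alpha^\downarrow(Z)\le\frac{q_+}{q_-}.$$
*In particular, $\alpha^\downarrow(Z)$ is finite if and only if $F(u)=\Theta(u)$ as $u\to0$.*

*Proof.* The upper bound follows from Theorem 1 and Lemma 1. For the lower bound we use two plain stages with $\delta=U/K$. Both have spread $1$.

*A rising stage.* Take $u$ with $F(u)>0$, take $U>u$, and let $c(x)=\mathbf 1[x\le u]/F(u)$. The expected $c$-value for the parent alone is $1$. With all her children it is at most $\ell=\Pr[\delta Y_K\le u]/F(u)$, which tends to $0$ as $K\to\infty$. Since $c\le1/F(u)$, we may put $t_r=1/F(u)$. The gain is $F(u)/U$. Letting $U$ approach $u$, Theorem 2 gives $\alpha^\downarrow(Z)\ge F(u)/u$.

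*A falling stage.* Let $1<\kappa<\kappa'<\limsup_{u\to0}u/F(u)$. Take a small $u$ with $\kappa'F(u)\le u$, and take $U$ with $\kappa u/\kappa'<U<u$. Let $c(x)=(\kappa'/u)\,\mathbf 1[x\le u]$.

A resource used by the parent has expected $c$-value at most $1$. A resource used only by children has expected $c$-value at least $t=(\kappa'/u)\Pr[\delta Y_K\le u]$. So we may put $t_r=t$ and $\ell=1/t$. As $K\to\infty$, the gain $Ut$ tends to $\kappa'U/u>\kappa$, and $\ell$ tends to $u/\kappa'$. Since $u$ can be taken arbitrarily small, Theorem 2 gives $\alpha^\downarrow(Z)\ge\kappa$.

Finally, $\Pr[Z^*\le u]/u\to1$ as $u\to0$. So $F(u)=\Theta(u)$ implies $0<q_-\le q_+<\infty$. If $F(u)=\Theta(u)$ fails, one of the two lower bounds is infinite. ∎

### 4.4 Monotone Hazard Rates and Mixtures of Costs

For monotone hazard rates the bounds meet, under a tail condition in the nonincreasing case. Let $h_0$ and $h_\infty$ be the limits of $h$ at the left and right ends of the set $\{u>0:\bar F(u)>0\}$. We use the conventions $1/0=\infty$ and $1/\infty=0$.

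**Theorem 6.** *Let $Z$ be a noise with a density.*

1. *If $h$ is nondecreasing, then $\alpha^\uparrow(Z)=h_\infty$ and $\alpha^\downarrow(Z)=1/h_0$.*
2. *If $h$ is nonincreasing, then $\alpha^\downarrow(Z)=h_0$. If moreover $h_\infty=0$ or $\mathbb Ee^{h_\infty Z}=\infty$, then $\alpha^\uparrow(Z)=1/h_\infty$.*

*Under the same assumptions, the threshold for costs that are sums of a nondecreasing and a nonincreasing function is $\max\{\alpha^\uparrow(Z),\alpha^\downarrow(Z)\}$. All these thresholds are attained when finite.*

*Proof.* We have
$$\frac1{m(u)}=\frac{\int_u^\infty h\bar F}{\int_u^\infty\bar F}\qquad\text{and}\qquad\frac1{q(u)}=\frac{\int_0^uh\bar F}{\int_0^u\bar F}.$$
These are averages of $h$, and the average over the whole half-line is $1$. So $1/m$ moves monotonically from $1$ to $h_\infty$, and $1/q$ moves monotonically from $h_0$ to $1$. Also $F(u)/u\to h_0$ as $u\to0$.

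Substituting these values, the bounds of Theorem 5 coincide. So do those of Theorem 4, provided that $Z$ is steep or $m_+=\infty$. It remains to check this proviso.

- If $h$ is nondecreasing and $h_\infty=\infty$, then $m_-=0$, and Lemma 3 applies.
- If $h$ is nondecreasing and $h_\infty<\infty$, then $\bar F(y)\ge e^{-h_\infty y}$. So $\mathbb Ee^{h_\infty Z}=\infty$, and Lemma 3 applies again.
- If $h$ is nonincreasing, then either $h_\infty=0$ and $m_+=\infty$, or Lemma 3 applies by assumption.

Theorem 1 gives the upper bound for sums, and shows that finite thresholds are attained. The lower bound for sums holds because this class contains both monotone classes. ∎

Rows two to six of Table 1 are instances of this theorem. For example, gamma noise of shape $k$ has a monotone hazard rate, with $h_\infty=k$ and $\mathbb Ee^{kZ}=\infty$. The first row follows from Theorems 4 and 5.

### 4.5 Polynomial Costs

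The potential (1) also bounds the Price of Stability. Let
$$C(\mathbf s)=\sum_e\mathbb E\big[X_{N_e(\mathbf s)}\,c_e(X_{N_e(\mathbf s)})\big]$$
be the expected social cost. As in [GP23], an *$(\alpha,\beta)$-equilibrium* is an $\alpha$-equilibrium whose social cost is at most $\beta$ times the optimum. For deterministic weights and polynomials of degree $d$, $(\lambda,\frac{d+1}\lambda)$-equilibria exist for $\lambda\in[d,d+1]$ [CF19, GP23]. Exponential noise extends this curve down to exact equilibria.

**Theorem 7.** *Every game with exponential noise, whose costs are polynomials of degree at most $d$ with nonnegative coefficients, has a $(\lambda,\frac{d+1}\lambda)$-equilibrium for each $\lambda\in[1,d+1]$. For each such $\lambda$, the factor $\frac{d+1}\lambda$ is best possible.*

*Proof.* Split the costs into monomials. A monomial of degree $k$ is $(1,1)$-good, and hence also $(1/\min\{\lambda,k+1\},1)$-good. With these parameters, a minimizer of (1) is a $\lambda$-equilibrium. The monomial contributes to $\Phi$ exactly $\min\{\lambda,k+1\}/(k+1)$ times its contribution to $C$. Thus $\frac\lambda{d+1}C\le\Phi\le C$, which gives the bound on the social cost.

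For tightness, let a single player of mean weight $1$ choose between a resource of cost $x^d$ and one of constant cost $b>\lambda\, d!$. She pays $d!$ on the first, so it is the only $\lambda$-equilibrium. Its social cost is $(d+1)!$, whereas that of the second resource is $b$. Now let $b$ tend to $\lambda\,d!$. ∎

## A Technical Lemmas

**Lemma 3.** *A noise $Z$ is steep in each of the following cases:*

1. *$m_-=0$;*
2. *$Z$ has a density, $h(u)\to\theta\in(0,\infty)$ as $u\to\infty$, and $\mathbb Ee^{\theta Z}=\infty$.*

*Proof.* For the first case, suppose that $Z$ is not steep. Then, for some $Q>0$, we have $\Pr[Z_1+Z_2>u]\le Q\bar F(u)$ for all $u$. Fix $y>0$ with $\bar F(y)>0$. Whenever $\bar F(u)>0$,
$$\bar F(u)\bar F(y)\le\Pr[Z_1+Z_2>u+y]\le Q\bar F(u+y).$$
Hence $m(u)\ge y\bar F(u+y)/\bar F(u)\ge y\bar F(y)/Q$, and so $m_->0$.

In the second case, for every fixed $y>0$,
$$\frac{\bar F(u-y)}{\bar F(u)}=\exp\int_{u-y}^uh\ \longrightarrow\ e^{\theta y}\qquad\text{as }u\to\infty.$$
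By Fatou's lemma,
$$\liminf_{u\to\infty}\frac{\Pr[Z_1+Z_2>u]}{\bar F(u)}=\liminf_{u\to\infty}\mathbb E\,\frac{\bar F(u-Z)}{\bar F(u)}\ge\mathbb Ee^{\theta Z}=\infty.\qquad∎$$
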